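# Catalogs of Catastrophes: A Sample Nearly Linear in the Horizon Suffices for Finite-State Discounted Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stationary infinite horizon problem with a finite set $Z$ of state-decision pairs, known dynamics, costs in $[0,1]$ and effective horizon $H=1/(1-\delta)$. Its i.i.d. noise has an unknown law, of which one sample is available. We show that $\tilde O(H\log|Z|/\varepsilon^2)$ observations suffice to compute, with high probability, a stationary policy whose normalized cost is within $\varepsilon$ of the optimum, for every $\varepsilon\in(0,1)$. The method takes $O(|Z|)$ operations per observation. Once the sample exceeds $H\log|Z|$ by a polylogarithmic factor, its error is minimax optimal up to a constant. In contrast, solving the sampled problem exactly can fail until the sample size is of order $H^2$. The upper bound extends to convex Lipschitz costs with affine dynamics on a polytope, when there are no induced constraints.

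**Keywords:** infinite horizon, stochastic programming, sample complexity, value iteration, reduced costs, catastrophic risk, ruin

## 1. Introduction

An insurer of rare events has to plan over a very long time. This led Korf [**10**] to model portfolios of catastrophic risks as stationary infinite horizon problems with discounted costs, and to approximate the value function from below by iteration. The modeling of claims is set aside there: it is assumed that they can be simulated or approximated well enough. In practice one has a *catalog* of $N$ recorded or simulated years, and this one catalog must represent every future year in every state of the company.

We ask how long the catalog must be. Let $\delta$ be the discount factor, let $H=1/(1-\delta)$, and scale total costs to $[0,1]$. A catastrophe that occurs once in $H$ years can change the cost by a constant, so $N$ must be at least of order $H$. It is less clear that this is enough. A policy is the outcome of about $H$ steps of backward induction, and each step takes the expectation of a function computed from the data. New observations at every step multiply the requirement by $H$, while reused observations introduce a bias at every step.

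The main result (Theorem 4.3) is that a catalog of about one horizon suffices. Let the problem have a finite set $Z$ of state-decision pairs, let $\beta$ be a failure probability, and put $d=\log(2|Z|/\beta)$. If $N\ge CdH\log^5N$, one can compute a stationary policy $\hat\pi$ such that, with probability at least $1-\beta$,

$$
Q^{\hat\pi}(x)-Q(x)\le C\Big(\sqrt{Q(x)\,\frac{dH}{N}}+\frac{dH}{N}\Big)\qquad\text{for every state }x. \tag{1}
$$

Here $Q$ is the normalized optimal cost, $Q^{\hat\pi}$ is the cost of $\hat\pi$, and $C$ is an absolute constant. Nothing is assumed about the law of the noise.

The usual approach in stochastic programming replaces the law by the empirical law and solves the resulting *sampled problem*. Shapiro and Cheng [**16**] study its optimal value in the stationary case, and [**9, 11**] give algorithms for it. Sharp results for policies come from the theory of Markov decision processes, where *separate, independent* transitions are drawn for each pair in $Z$. There $\tilde\Theta(H/\varepsilon^2)$ transitions per pair are necessary and sufficient for accuracy $\varepsilon$; the tilde hides logarithmic factors. This is due to Azar, Munos and Kappen [**2**], to Agarwal, Kakade and Yang [**1**], and for the whole range of $\varepsilon$ to Li, Wei, Chi and Chen [**12**]. The analyses in [**1, 12**] concern the sampled problem or a small perturbation of it, and they use the independence between states. With a common catalog that independence is lost. We show that the sampled problem can then need $N$ of order $H^2$.

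Variance-reduced value iteration does not appear to need independence between states. In our scaling it uses $\tilde O(H/\varepsilon^2+H^3)$ observations in the version of Sidford, Wang, Wu, Yang and Ye [**17**], and $\tilde O(H/\varepsilon^2+H^2)$ in the truncated version of Jin, Karmarkar, Sidford and Wang [**8**]. The latter is the closest result known to us. We remove its $H^2$ term. For known transition probabilities, $S$ of them nonzero, this also improves the running time $\tilde O(S+|Z|H^2)$ of [**8**] to $\tilde O(S+|Z|H)$.

Section 2 describes the insurer's problem. Section 3 introduces subsolutions of the optimality equation. They are lower bounds for the value function, and their variance can be controlled along the trajectories of every policy.

Section 4 contains the two approximation theorems. The first builds a subsolution by iterating from below, as in [**10**]. Steps are truncated as in [**8**], and the progress made over a dyadic block of $b$ steps is estimated from only $\tilde O(b)$ new observations. The second turns lower bounds into a policy by repeatedly passing to reduced costs, until a myopic decision is good enough. Dyadic partial sums [**4**], nested variance reduction [**18**], total variance estimates [**2**] and scaling with reduced costs [**6, 14**] are known devices. The new steps are the variance estimate for the dyadic increments and the recovery of a policy from estimated reduced costs.

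Section 5 shows that both terms of (1) are necessary, and gives the example in which the sampled problem fails. Section 6 returns to the convex problems of [**10**], including piecewise linear-quadratic costs, under the restrictions that the domain is a polytope and that there are no induced constraints. The constants and the power of $\log N$ have not been optimized.

## 2. Optimizing an insurer's portfolio from a catalog of claims

The following simplified version of the model in [**10**] shows what the quantities in (1) mean. There are $G$ regions with premiums $p^i$ and yearly claim rates $\xi=(\xi^1,\dots,\xi^G)$.

(i) *(States, controls and dynamics).* The state is either the claim reserve $x\in\{0,\dots,M\}$, counted in whole units, or an absorbing state of ruin. The control $u\in\{0,\dots,M\}^G$ gives the amounts insured. The next reserve is

$$
\min\Big\{M,\ \Big\lfloor x+\sum_{i=1}^G u^i(p^i-\xi^i)\Big\rfloor\Big\},
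$$

and the insurer is ruined if this is negative. Thus $\log|Z|$ is about $(G+1)\log(M+1)$.

(ii) *(Objective).* The yearly cost is $1$ after ruin. Before ruin it may be any shortfall in utility, scaled to $[0,1]$. If it is zero before ruin, the normalized cost of a policy is $E\delta^{\tau}$, where $\tau$ is the time of ruin.

(iii) *(Data).* The catalog consists of $N$ independent copies of $\xi$. Claims may have arbitrary tails and arbitrary dependence between regions.

By (1), a catalog of $\tilde O(GH/\varepsilon^2)$ years gives an $\varepsilon$-optimal policy. It is not assumed that ruin can be avoided. If the least attainable value of $E\delta^\tau$ is $v>0$, then $\tilde O(GH/v)$ years give a policy with $E\delta^\tau\le 2v$.

## 3. The value function and its subsolutions

Let $X$ be a finite set of states and $Z$ a finite set of feasible pairs $z=(x,u)$, with at least one pair for each state. The dynamics are

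$$
x_{t+1}=F(x_t,u_t,\xi_{t+1}),\qquad t=0,1,\dots,
$$

where the $\xi_t$ are i.i.d. with law $P$ on a measurable space $\Xi$, and $F:Z\times\Xi\to X$ is measurable. The map $F$, the cost $c:Z\to[0,1]$ and the discount factor $\delta\in(0,1)$ are known, but $P$ is not. An *observation* is an independent draw from $P$. An *operation* is an arithmetic step, a comparison or an evaluation of $F$. The letter $C$ denotes absolute constants.

For $V:X\to\mathbb R$, let $PV(z)$ and $\sigma_V^2(z)$ be the mean and variance of $V(F(z,\xi))$. We also regard $V$ as a function on $Z$ through $V(x,u)=V(x)$. For a stationary policy $\pi$ and a function $k:Z\to\mathbb R$, put

$$
J^\pi[k](x)=E\sum_{t=0}^\infty\delta^t k\big(x_t,\pi(x_t)\big),\qquad x_0=x .
$$

The *value function* of $k$ is $W=\min_\pi J^\pi[k]$. One stationary policy attains this minimum at all states, no history-dependent policy does better, and $W(x)=\min_u(k+\delta PW)(x,u)$; see [**15**]. The normalized costs in (1) are

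$$
Q^\pi=J^\pi[(1-\delta)c],\qquad Q=\min_\pi Q^\pi .
$$

For $k\ge0$, a function $V\ge0$ is a *subsolution* if its *reduced cost* $r=k+\delta PV-V$ is nonnegative on all of $Z$. Both $0$ and $W$ are subsolutions.

**Lemma 3.1** (reduced costs)**.** *For every $V$ and $\pi$, $J^\pi[\delta PV-V]=-V$. Hence $J^\pi[r]=J^\pi[k]-V$, and every subsolution satisfies $V\le W$.*

**Proof.** The series defining $J^\pi[\delta PV-V]$ telescopes. If $r\ge0$, then $J^\pi[k]\ge V$ for every $\pi$. □

**Lemma 3.2** (variance from a one-sided drift bound)**.** *Let $0\le V\le\rho$ and $V-\delta PV\le h$ on $Z$, where $h\ge0$. Then*

$$
\delta\sigma_V^2\le\delta P(V^2)-V^2+2\rho h .
$$

**Proof.** We have $V^2-\delta^2(PV)^2=(V-\delta PV)(V+\delta PV)\le2\rho h$. Also $\delta\sigma_V^2\le\delta P(V^2)-\delta^2(PV)^2$. Combining these gives the claim. □

We also need an estimate of a mean that errs downward. The following is a form of the empirical Bernstein inequality, cf. [**13**].

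**Lemma 3.3** (lower estimate of a mean)**.** *Let $Y_1,Y_1',\dots,Y_m,Y_m'$ be i.i.d. in $[0,\rho]$, with mean $\mu$ and variance $\sigma^2$. For $0<\theta\le\frac12$ and $\lambda>0$, set*

$$
\hat\mu=\frac1m\sum_{i=1}^m\Big(Y_i-\frac\theta\rho(Y_i-Y_i')^2\Big)-\frac{2\rho\lambda}{\theta m}.
$$

*With probability at least $1-2e^{-\lambda}$,*

$$
0\le\mu-\hat\mu\le\frac{4\theta\sigma^2}{\rho}+\frac{4\rho\lambda}{\theta m}.
$$

**Proof.** By scaling, take $\rho=1$. The variable $\psi=Y-\theta(Y-Y')^2$ lies in $[-\frac12,1]$ and has mean $\mu-2\theta\sigma^2$. Its variance is at most

$$
E(\psi-\mu)^2\le2\sigma^2+2\theta^2E(Y-Y')^4\le3\sigma^2 .
$$

Let $a=\theta/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Ee^{\pm a(\psi-E\psi)}\le e^{3a^2\sigma^2}$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$ the average of $m$ copies of $\psi$ is within $\frac32\theta\sigma^2+2\lambda/(\theta m)$ of $\mu-2\theta\sigma^2$. Both inequalities follow. □

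## 4. Approximation theorems

### 4.1 Approximation theorems I: lower bounds from a short sample

Let $k\ge0$ be a known cost whose value function satisfies $W\le R$, with $R$ known. We seek a subsolution within $R/8$ of $W$. The procedure is described for $R=1$. In general one applies it to $k/R$ and multiplies the result by $R$.

Let $T=2^L$ be the least power of two with $T\ge6H$. Given $\beta\in(0,1)$, put

$$
\gamma=\frac2T,\qquad\theta=\frac1{400L},\qquad\lambda=\log\frac{2|Z|T}{\beta},\qquad m=\Big\lceil\frac{\lambda}{\theta^2}\Big\rceil .
$$

For $1\le t<T$, let $b_t$ be the largest power of two dividing $t$, and set

$$
p(t)=t-b_t,\qquad\rho_t=\gamma b_t,\qquad I_t=\{t,\dots,t+b_t-1\}.
$$

Thus $p(t)$ is $t$ with its last binary digit $1$ replaced by $0$. The indices $j$ with $t\in I_j$ are exactly the nonzero terms of $t,p(t),p(p(t)),\dots$, and there are at most $L$ of them. Each of the $L$ possible values of $b_j$ contributes $T/2$ to $\sum_j b_j$, so

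$$
\sum_{j=1}^{T-1}b_j=\frac{LT}{2},\qquad\sum_{j=1}^{T-1}\rho_j=L. \tag{2}
$$

The *dyadic iteration* maintains functions $V_t$ on $X$ and estimates $g_t$ of $PV_t$ on $Z$. It starts from $V_0=0$ and $g_0=0$, and does the following for $t=0,\dots,T-1$.

(a) If $t\ge1$, let $\Delta_t=V_t-V_{p(t)}$ and take $2mb_t$ new observations. For each $z$, estimate $P\Delta_t(z)$ by Lemma 3.3, with range $\rho_t$ and $mb_t$ pairs. The same observations serve all $z$. Add the estimate to $g_{p(t)}(z)$ to obtain $g_t(z)$.

(b) Let $f_t(x)=\min_u(k+\delta g_t)(x,u)$, and set

$$
V_{t+1}=\max\big\{V_t,\ \min\{V_t+\gamma,\ f_t\}\big\}.
$$

The output is $V_T$. Since $0\le V_{t+1}-V_t\le\gamma$, we always have $0\le\Delta_t\le\rho_t$, as step (a) requires.

**Theorem 4.1** (accuracy of the dyadic iteration)**.** *Let $k\ge0$ and $W\le R$. The dyadic iteration uses at most $C\lambda HL^3$ observations and $O(|Z|)$ operations per observation. With probability at least $1-\beta$, its output $V$ is a subsolution and*

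$$
W-R/8\le V\le W .
$$

**Proof.** Take $R=1$. By (2) the number of observations is $mLT\le C\lambda HL^3$, and the operation count is immediate.

The function $\Delta_j$ is determined before its observations are drawn. So with probability at least $1-\beta$, the conclusion of Lemma 3.3 holds for all $j$ and $z$. Fix a run for which it does. From here on, all the functions computed in that run are fixed.

Put $e_t=\delta(PV_t-g_t)$. Since $V_t=\sum_{j:\,t\in I_j}\Delta_j$ and $\rho_j\lambda/(\theta mb_j)\le\theta\gamma$,

$$
0\le e_t\le4\theta\sum_{j:\,t\in I_j}\Big(\frac{\delta\sigma^2_{\Delta_j}}{\rho_j}+\gamma\Big). \tag{3}
$$

*The iterates are subsolutions.* This is true of $V_0$. If it is true of $V_t$, then $g_t\le PV_t$ gives

$$
V_{t+1}\le\max\{V_t,\ k+\delta PV_t\}=k+\delta PV_t\le k+\delta PV_{t+1}\quad\text{on }Z .
$$

Hence $r_t=k+\delta PV_t-V_t\ge0$ for all $t$, and $V_T\le W$ by Lemma 3.1.

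*A process that retraces the iteration.* Fix $x\in X$. Add a terminal state at which all functions are zero, and define random states $y_T=x,y_{T-1},\dots,y_0$. Step $t$ leads from $y_{t+1}$ to $y_t$. The terminal state is never left. At any other state there are two cases.

- If $f_t(y_{t+1})\ge V_t(y_{t+1})+\gamma$, the step is a *wait*, and $y_t=y_{t+1}$.
- Otherwise the step is a *move*. Let $z_t$ be a pair attaining the minimum in $f_t(y_{t+1})$. With probability $1-\delta$ the process terminates. With probability $\delta$ it goes to $y_t=F(z_t,\xi)$, where $\xi$ is a new draw from $P$.

Let $\iota_t$ be the probability that step $t$ is a wait. For $\varphi:Z\to\mathbb R$ write

$$
\langle\varphi\rangle_t=E\big[\varphi(z_t);\ \text{step }t\text{ is a move}\big].
$$

For every function $V$ on $X$,

$$
EV(y_t)-EV(y_{t+1})=\langle\delta PV-V\rangle_t. \tag{4}
$$

At a wait, $V_{t+1}(y_{t+1})=V_t(y_t)+\gamma$. At a move, $V_{t+1}(y_{t+1})\ge f_t(y_{t+1})=(k+\delta PV_t-e_t)(z_t)$. Therefore

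$$
EV_{t+1}(y_{t+1})-EV_t(y_t)\ge\langle k-e_t\rangle_t+\gamma\iota_t. \tag{5}
$$

*The accumulated error is small.* Set

$$
\mathcal E=\sum_{t=0}^{T-1}\langle e_t\rangle_t,\qquad\mathcal E_j=\sum_{t\in I_j}\langle e_t\rangle_t .
$$

Fix $j$, and note that $j+b_j\le T$. Add (4) for $V=V_{p(j)}$ to (5), and sum over $t\in I_j$. This gives

$$
\sum_{t\in I_j}\langle r_{p(j)}\rangle_t-\mathcal E_j\le E\big(V_{j+b_j}-V_{p(j)}\big)(y_{j+b_j})-E\Delta_j(y_j)\le2\rho_j, \tag{6}
$$

because $j+b_j-p(j)=2b_j$. Next,

$$
\Delta_j-\delta P\Delta_j=r_{p(j)}-r_j\le r_{p(j)} .
$$

So Lemma 3.2 applies to $\Delta_j$ with $h=r_{p(j)}$. Using (4) for $V=\Delta_j^2$, and then (6), we obtain

$$
\sum_{t\in I_j}\langle\delta\sigma^2_{\Delta_j}\rangle_t\le\rho_j^2+2\rho_j(2\rho_j+\mathcal E_j).
$$

Insert this in (3). Since $\gamma|I_j|=\rho_j$ and each $t$ lies in at most $L$ of the sets $I_j$, (2) yields

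$$
\mathcal E\le4\theta\sum_{j=1}^{T-1}(6\rho_j+2\mathcal E_j)\le24\theta L+8\theta L\,\mathcal E=0.06+0.02\,\mathcal E .
$$

Hence $\mathcal E\le1/16$.

*Comparison with $W$.* Sum (5) over all $t$. Also sum (4) for $V=W$, using $W-\delta PW\le k$. The results are

$$
V_T(x)\ge\sum_t\langle k\rangle_t+\gamma\sum_t\iota_t-\mathcal E,\qquad W(x)\le\sum_t\langle k\rangle_t+EW(y_0).
$$

As $W\le1$, the term $EW(y_0)$ is at most the probability that the process has not terminated. In that event it has either waited at least $T/2$ times or survived its first $T/2$ moves. By Markov's inequality,

$$
EW(y_0)\le\gamma\sum_t\iota_t+\delta^{T/2}.
$$

Finally $\delta^{T/2}\le e^{-3}<1/16$, so $W(x)-V_T(x)\le1/8$. □

### 4.2 Approximation theorems II: policies from lower bounds

Theorem 4.1 does not yet provide a policy, since decisions that are greedy for an approximate value function can lose $H$ times the approximation error. We use the subsolution instead to replace $k$ by its reduced cost. By Lemma 3.1 this leaves the differences between policies unchanged and makes the value function smaller. The reduced cost depends on $P$, but it can be estimated for all policies at once.

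**Lemma 4.2** (estimated reduced costs)**.** *Let $k\ge0$, and let $V\le R$ be a subsolution. Let $\hat P$ be the empirical law of $m$ new observations, and for $\lambda>0$ put*

$$
k'=\max\{0,\ k+\delta\hat PV-V\},\qquad a=\frac{R\lambda H}{m}.
$$

*With probability at least $1-2|Z|e^{-\lambda}$, every stationary policy $\pi$ satisfies*

$$
\big|J^\pi[k']-J^\pi[k]+V\big|\le2\sqrt{aJ^\pi[k]}+a\quad\text{on }X. \tag{7}
$$

**Proof.** By Bernstein's inequality [**3**] and a union bound, with the stated probability

$$
|\hat PV-PV|\le\sigma_V\sqrt{2\lambda/m}+R\lambda/m\quad\text{on }Z .
$$

The true reduced cost $r$ is nonnegative, so $|k'-r|\le\delta|\hat PV-PV|$. Lemma 3.2 with $h=k$, and Lemma 3.1 applied to $V^2$, give $J^\pi[\delta\sigma_V^2]\le2RJ^\pi[k]$ for every $\pi$. By the Cauchy–Schwarz inequality,

$$
J^\pi[\delta\sigma_V]\le\sqrt{2RH\,J^\pi[k]} .
$$

Thus $J^\pi[|k'-r|]\le2\sqrt{aJ^\pi[k]}+a$. It remains to recall that $J^\pi[r]=J^\pi[k]-V$. □

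The full procedure is as follows. Given $N$ and $\beta$, put

$$
K=\lceil\log N\rceil,\qquad R_i=4^{-i},\qquad m_i=\Big\lfloor\frac{N}{4(i+1)^2}\Big\rfloor,\qquad k_0=(1-\delta)c .
$$

For $i=0,\dots,K-1$, run the dyadic iteration on $k_i$, with bound $R_i$ and failure probability $\beta/(2K)$, and call its output $V^i$. Then form $k_{i+1}$ from $k_i$ and $V^i$ as in Lemma 4.2, using $m_i$ new observations. At the end return the myopic policy

$$
\hat\pi(x)\in\operatorname*{argmin}_u\,k_K(x,u).
$$

**Theorem 4.3** (near-optimal policies from a short sample)**.** *There is an absolute constant $C$ with the following property. For a finite problem as in §3, let $\beta\in(0,1)$ and $d=\log(2|Z|/\beta)$, and suppose that $N\ge3$ satisfies*

$$
N\ge CdH\log^5N .
$$

*Then the procedure uses at most $N$ observations and $O(|Z|N)$ operations. For every law $P$, with probability at least $1-\beta$,*

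$$
Q^{\hat\pi}(x)-Q(x)\le C\Big(\sqrt{Q(x)\,\frac{dH}{N}}+\frac{dH}{N}\Big)\qquad\text{for all }x\in X .
$$

*In particular, for every $\varepsilon\in(0,1)$, a sample of size $O\big(dH(\varepsilon^{-2}+\log^5(4dH))\big)$ gives $Q^{\hat\pi}\le Q+\varepsilon$ with probability at least $1-\beta$.*

**Proof.** The hypothesis implies $T\le N$. So in each dyadic iteration $L=O(\log N)$ and $\lambda=O(d\log N)$. The $K$ iterations together use $O(dH\log^5N)$ observations, which is at most $N/2$ if $C$ is large. Also $\sum_i m_i\le N/2$. Each observation costs $O(|Z|)$ operations.

Put $\lambda_i=\log\big(8|Z|(i+1)^2/\beta\big)$ and $a_i=R_i\lambda_iH/m_i$. Then $a_i/R_i=O\big((i+1)^3dH/N\big)$. Hence, for $i<K$,

$$
a_i\le R_i/576\qquad\text{and}\qquad a_i\le2^{-i}a,\quad\text{where }a=O(dH/N). \tag{8}
$$

Let $W_i$ be the value function of $k_i$, so that $W_0=Q\le R_0$. Suppose $W_i\le R_i$, and condition on the observations already used. Then the conclusions of Theorem 4.1 and of Lemma 4.2 (with $\lambda=\lambda_i$) hold in round $i$, except with probability at most

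$$
\frac{\beta}{2K}+\frac{\beta}{4(i+1)^2}.
$$

When they hold, (7) for a policy optimal for $k_i$ gives

$$
W_{i+1}\le W_i-V^i+2\sqrt{a_iW_i}+a_i. \tag{9}
$$

By (8) the right side is at most $R_i(\frac18+\frac1{12}+\frac1{576})\le R_{i+1}$. By induction, with probability at least $1-\beta$ these conclusions hold in every round, and $W_K\le4^{-K}$. Assume this from now on.

Fix $x$, and write $w_i=W_i(x)$ and $s_i=J^{\hat\pi}[k_i](x)-w_i\ge0$. We must bound $s_0$. At every state $y$ we have $k_K(y,\hat\pi(y))\le W_K(y)\le4^{-K}$, so

$$
s_K\le H4^{-K}.
$$

Since $V^i\ge0$, (9) implies $\sqrt{w_{i+1}}\le\sqrt{w_i}+\sqrt{a_i}$. With (8), this gives

$$
\sqrt{w_i}\le\sqrt{Q(x)}+4\sqrt a\quad\text{for all }i .
$$

Inequality (7) holds for all policies simultaneously, so it holds for $\hat\pi$, although $\hat\pi$ depends on the data. Combining it with (9) cancels $V^i(x)$:

$$
s_i\le s_{i+1}+2\sqrt{a_i(w_i+s_i)}+2\sqrt{a_iw_i}+2a_i .
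$$

Now use $\sqrt{w_i+s_i}\le\sqrt{w_i}+\sqrt{s_i}$ and $2\sqrt{a_is_i}\le s_i/9+9a_i$ to get

$$
s_i\le\tfrac98\big(s_{i+1}+4\sqrt{a_iw_i}+11a_i\big).
$$

It follows that

$$
s_0\le H\big(\tfrac9{32}\big)^K+\Big(4\sqrt{aQ(x)}+27a\Big)\sum_{i\ge0}\big(\tfrac98\big)^{i+1}2^{-i/2}.
$$

The series converges because $9/8<\sqrt2$, and $(9/32)^K\le e^{-K}\le1/N$. This proves the error bound. The last assertion follows from $Q\le1$. □

The theorem covers the sampling model of [**1, 2, 8, 12, 17**]: let $\xi$ be a vector holding one next state for each pair in $Z$. Its coordinates may be dependent in any way. The method also accelerates value iteration when the law is known.

**Corollary 4.4** (running time for a known law)**.** *Suppose the transition probabilities are given, $S$ of them nonzero, and that uniform random numbers are available at unit cost. Then a stationary policy with $Q^{\hat\pi}\le Q+\varepsilon$ can be found, with probability at least $1-\beta$, in $\tilde O(S+|Z|H)$ operations. The hidden factor is polylogarithmic in $|Z|$, $H$, $1/\varepsilon$ and $1/\beta$.*

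**Proof.** After $O(S)$ preprocessing by the alias method, one observation can be generated in $O(|Z|)$ operations. Run $K=\lceil\log(H/\varepsilon)\rceil$ rounds, computing each $k_{i+1}$ with $P$ in place of $\hat P$, at a cost of $O(S)$. If all the dyadic iterations succeed, Lemma 3.1 gives $W_{i+1}=W_i-V^i\le R_{i+1}$ and $s_i=s_{i+1}$. So $s_0\le H4^{-K}\le\varepsilon$. □

## 5. Lower bounds on the sample size

### 5.1 Bounds for arbitrary rules

The first example is an insurer who must commit to one of $G$ regions. It adapts the standard construction, cf. [**2**].

**Theorem 5.1** (optimality of the error bound)**.** *Let $\delta\ge\frac12$, $G\ge2$ and $H\log G/N\le v\le1$. There are a problem with $|Z|=2G+1$, a state $x$, and $G$ laws, each with $Q(x)\le v$, such that the following holds. For every rule that selects a policy $\hat\pi$ from $N$ observations, under one of these laws*

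$$
Q^{\hat\pi}(x)-Q(x)\ge\frac1{33}\sqrt{\frac{vH\log G}{N}}\qquad\text{with probability at least }\tfrac14 .
$$

**Proof.** From $x$ one chooses a region $i\in\{1,\dots,G\}$ and remains there until ruin. The noise $\xi\in\{0,1\}^G$ has independent coordinates, and $\xi^i=1$ causes ruin in region $i$. The cost is $1$ in the absorbing state of ruin and $0$ elsewhere.

Choosing a region with yearly ruin probability $y/H$ has normalized cost $\delta^2y/(1+\delta y)$. On $[0,1]$ this function is at most $y$ and has derivative at least $1/9$. Let

$$
\eta=\sqrt{\frac{H\log G}{13Nv}}<1 .
$$

Under $P_0$ every region has ruin probability $v/H$. Under $P_i$ that of region $i$ is lowered to $(1-\eta)v/H$. A wrong choice under $P_i$ loses at least $v\eta/9$, which exceeds the stated amount.

Bounding relative entropy by the $\chi^2$ divergence gives

$$
\mathrm{KL}(P_i^N\|P_0^N)\le2N\eta^2v/H=\tfrac2{13}\log G .
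$$

Suppose the rule is correct with probability at least $3/4$ under every $P_i$. Under $P_0$ the probabilities of its $G$ answers average $1/G$. Convexity and data processing then show that the relative entropy of a Bernoulli$(3/4)$ law with respect to a Bernoulli$(1/G)$ law is at most $\frac2{13}\log G$. But that entropy is at least $\frac16\log G$ for every $G\ge2$, a contradiction. □

So for fixed $\beta<1/4$, the first term of (1) is optimal up to a constant among problems with $Q(x)\le v$. The choice $v=H\log G/N$ shows the same for the second term.

### 5.2 Bounds for the sampled problem

In the next example the insurer holds a contract that pays off if one specified event occurs. For a fee, it may be exchanged for a contract on the event observed next. The sampled problem overvalues the exchange, because in a catalog every event that occurs will eventually recur.

**Theorem 5.2** (failure of the sampled problem)**.** *For every $H>2$ there is a problem with $|Z|=O(H^3)$ that has the following property. For every sample of size $1\le N<(H-1)(H-2)$, every stationary policy $\pi$ that is optimal at all states for the empirical law satisfies $Q^\pi(x)\ge Q(x)+\frac14$ at all but at most $N+1$ states.*

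**Proof.** Let $M=\lceil4H^3\rceil$, let $P$ be uniform on $\{1,\dots,M\}$, and let $X=\{0,\dots,M\}$. State $0$ is absorbing and has cost $0$. At $x\ge1$ there are two decisions:

- *Keep* costs $\frac12$. It leads to $0$ if $\xi=x$, and to $x$ otherwise.
- *Exchange* costs $1$ and leads to $\xi$.

Always keeping shows that $Q\le\frac12$.

Under the empirical law, a state that occurs in the sample has value at most

$$
v=\frac12\cdot\frac{1-\delta}{1-\delta+\delta/N}=\frac{N}{2(N+H-1)} .
$$

Let $x\ge1$ not occur in the sample. Keeping forever has empirical cost $\frac12$. Exchanging has empirical cost at most $(1-\delta)+\delta v$, which is less than $\frac12$ when $N<(H-1)(H-2)$. So $\pi$ exchanges at every such $x$.

Under the true law, an exchange leads to another such state with probability at least $1-N/M$. Hence

$$
Q^\pi(x)\ge(1-\delta)\sum_{t\ge0}\delta^t(1-N/M)^t\ge1-HN/M\ge\tfrac34 . \qquad\square
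$$

For the same problem, Theorem 4.3 attains any fixed accuracy and confidence with $O(H\log^6H)$ observations.

## 6. Convex and piecewise linear-quadratic costs

We return to the setting of [**10**], with $x\in\mathbb R^s$, $u\in\mathbb R^n$ and

$$
F(x,u,\xi)=A(\xi)x+B(\xi)u+b(\xi).
$$

We make two assumptions.

(A1) The set $D=\operatorname{dom}c$ is a polytope, on which $c$ is convex and Lipschitz with values in $[0,1]$.

(A2) With $X$ the projection of $D$ on $\mathbb R^s$, we have $F(D,\xi)\subset X$ for every $\xi\in\Xi$.

After an affine rescaling of costs, (A1) holds for every convex piecewise linear-quadratic cost with bounded domain. Assumption (A2) says that there are no induced constraints, so $\operatorname{dom}Q=X$ is known a priori. As before, $Q$ is $1-\delta$ times the optimal cost.

The dynamics need not be stable, so the Lipschitz constants of the value iterates may grow exponentially. A uniform grid fine enough for them would have $\log|Z|$ of order $H$, and the factor $H^2$ would return. Convexity allows a much smaller grid that is refined geometrically toward the boundary.

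**Lemma 6.1** (geometric grids)**.** *Let $Y=\{y\in\mathbb R^p\mid a_j(y)\ge0,\ j=1,\dots,J\}$ be a nonempty polytope, where the $a_j$ are affine and at most $1$ on $Y$. Suppose that $\operatorname{dist}(y,Y)\le\kappa\max_j\max\{0,-a_j(y)\}$ for all $y$. Let $\eta,h\in(0,1)$ and $l=\lceil\eta^{-1}\log(1/h)\rceil$.*

*Then there is a set $Y^\circ\subset Y$ of at most $(J(l+2))^p$ points with the following property. Each $y\in Y$ is a convex combination, with weights measurable in $y$, of points $y'\in Y^\circ$ that satisfy*

$$
\varphi(y')\le\varphi(y)+\eta+\kappa h\operatorname{Lip}\varphi
$$

*for every convex Lipschitz function $\varphi:Y\to[0,1]$.*

**Proof.** Cut $Y$ into cells along the levels $a_j=(1-\eta)^i$, $0\le i\le l$, and let $Y^\circ$ be the set of their vertices. A vertex is determined by $p$ equations, taken from these and from the equations $a_j=0$. This gives the count. Fixed triangulations of the cells give measurable weights.

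If $y$ and $y'$ lie in one cell, then for each $j$ either $a_j(y')\ge(1-\eta)a_j(y)$ or $a_j(y)\le h$. So the point $w=(y'-(1-\eta)y)/\eta$ has $a_j(w)\ge-h/\eta$ for all $j$, and it lies within $\kappa h/\eta$ of some $\tilde w\in Y$. The point $(1-\eta)y+\eta\tilde w$ is then within $\kappa h$ of $y'$. By convexity, the value of $\varphi$ there is at most $\varphi(y)+\eta$. □

By Hoffman's theorem [**7**], such a constant $\kappa$ exists and can be chosen to depend only on the linear parts of the $a_j$.

**Theorem 6.2** (sample size for convex problems)**.** *Under (A1) and (A2) there is a constant $\Gamma\ge3$, depending only on $c$, with the following property. For $\varepsilon,\beta\in(0,1)$ put*

$$
d=(s+n)\log(\Gamma H/\varepsilon)+\log(1/\beta).
$$

*From $O\big(dH(\varepsilon^{-2}+\log^5(4dH))\big)$ observations one can construct a nonanticipative policy that is feasible for every noise sequence. For every law $P$, with probability at least $1-\beta$, its normalized cost is at most $Q(x)+\varepsilon$ from every $x\in X$.*

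**Proof.** Write $U(x)=\{u\mid(x,u)\in D\}$. Define $Q_0=0$ and

$$
q_\nu=(1-\delta)c+\delta PQ_{\nu-1},\qquad Q_\nu(x)=\min_{u\in U(x)}q_\nu(x,u).
$$

These functions are convex with values in $[0,1]$. With $q=(1-\delta)c+\delta PQ$, we have $0\le Q-Q_\nu\le\delta^\nu$ and $0\le q-q_\nu\le\delta^\nu$.

The affine maps from $D$ into the bounded set $X$ have a common Lipschitz constant on $D$. By Hoffman's theorem, $U$ is Lipschitz on $X$ in the Hausdorff metric. So by induction $q_\nu$ and $Q_\nu$ have Lipschitz constants at most $\Lambda^\nu$, where $\Lambda\ge2$ depends only on $c$.

Take one constant $\kappa\ge1$ that is valid for $X$ and for all the sets $U(x)$, and put

$$
\eta=\frac{\varepsilon}{18H},\qquad\nu=\Big\lceil H\log\frac1\eta\Big\rceil,\qquad h=\frac{\eta}{\kappa\Lambda^\nu}.
$$

Apply Lemma 6.1 to $Q_\nu$ on $X$ and to $q_\nu(x,\cdot)$ on $U(x)$. Since $\delta^\nu\le\eta$, replacing a point by any of its grid points increases $Q$, or $q(x,\cdot)$, by at most $3\eta$.

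Now form a finite problem with states $X^\circ$, decisions $U(x)^\circ$ and cost $c$. Its next state is drawn from the grid points of $F(x,u,\xi)$ according to their weights, as in barycentric approximation [**5**]. Its noise is $(\xi,\omega)$, where $\omega$ is an independent uniform variable that we generate ourselves. Here $l=O((H/\varepsilon)^3)$, with a constant depending on $c$. So $\log|Z|\le3(s+n)\log(\Gamma H/\varepsilon)$ for a suitable $\Gamma$.

At each $x\in X^\circ$, some $u\in U(x)^\circ$ has $q(x,u)\le Q(x)+3\eta$. Rounding the next state adds at most another $3\eta$. By Lemma 3.1, the value function of the finite problem is therefore at most $Q+6\eta H$ on $X^\circ$. Theorem 4.3 supplies an $(\varepsilon/2)$-optimal policy for it, with probability at least $1-\beta$.

Given $x\in X$, round it to the grid in the same way and follow this policy. The resulting process $(x_t^\circ,u_t^\circ)$ has normalized cost at most

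$$
Q(x)+3\eta+6\eta H+\varepsilon/2\le Q(x)+\varepsilon .
$$

Let $(x_t,u_t)$ be the average of $(x_t^\circ,u_t^\circ)$ over the rounding variables, with $\xi_1,\dots,\xi_t$ held fixed. Rounding preserves means and $F$ is affine in $(x,u)$. Hence $x_0=x$ and $x_{t+1}=F(x_t,u_t,\xi_{t+1})$. The pair $(x_t,u_t)$ lies in $D$ by convexity, and by Jensen's inequality its expected cost is at most that of $(x_t^\circ,u_t^\circ)$. So $(u_t)$ is the required policy. □

The sample size in Theorem 6.2 is nearly linear in both the dimension and the horizon. The running time of the construction is exponential in $s+n$.
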